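# ORACLE INEQUALITIES AND SELECTION CONSISTENCY WITHOUT HESSIAN CONDITIONS IN THE HIGH-DIMENSIONAL ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharp error bounds and selection theorems for the Lasso in the additive hazards model assume that the Hessian matrix satisfies an eigenvalue or irrepresentable condition. We show that random time variation in the covariates can replace such assumptions. Subjects are i.i.d., covariates are bounded and continuously observed, and the baseline hazard and the $\ell_1$ norm of the $p$ coefficients obey a known bound. We first construct simultaneous finite-sample confidence intervals. For every covariate process, at interior points of the model and for a bounded cumulative hazard, their lengths are optimal up to a factor of order $\sqrt{\log(np)}$. We then assume that the drift of each covariate and the rate of leaving the risk set are bounded, and allow arbitrary feedback among the covariates. The coefficient of a covariate with jumps of its own is estimated at the rate $\{\log(np)/n\}^{1/3}$, and that of a covariate with Brownian noise of its own at the rate $\{\log(np)/n\}^{1/4}$. Both rates are minimax for $p\ge n^2$, and the Lasso with the usual penalty does not attain the first. If the coefficients are sparse with a known sparsity bound and every covariate has such variation, a multistage method restores the square-root rate.

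*Key words and phrases:* Compatibility factor; minimax rate; modulus of continuity; sign consistency; survival analysis; time-dependent covariates.

## 1. Introduction

The additive hazards (AH) model of Lin and Ying (1994) measures the effect of a risk factor by a hazard difference. In many cohort studies the risk factors change during follow-up. Diagnoses are made, treatments begin and biomarkers fluctuate. There may be far more such covariates than subjects, and they react to one another, since a treatment is often given in order to cancel the effect of a diagnosis or a biomarker. The basic question is which coefficients can still be found.

Penalized estimators for the AH model were studied by Leng and Ma (2007) and Martinussen and Scheike (2009), and in high dimensions by Gaïffas and Guilloux (2012) and Lin and Lv (2013). Our starting point is Zhang et al. (2017), who proved oracle inequalities for the weighted Lasso with time-dependent covariates. They bounded the compatibility and cone invertibility factors of the sample Hessian by their population versions, whose size remains an assumption. Their selection theorem, like that of Lin and Lv (2013), needs an irrepresentable condition. They left open the construction of tests for individual coefficients with error control. Hou, Bradic and Xu (2023) later obtained asymptotic inference for one binary treatment, using time-independent covariates and a model for the treatment.

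It is an old idea in adaptive control that fresh noise keeps a design from degenerating (Lai and Wei, 1986). Gram matrices have been bounded from below for stable time series (Basu and Michailidis, 2015), Hawkes processes (Hansen, Reynaud-Bouret and Rivoirard, 2015) and Ornstein–Uhlenbeck processes (Ciołek, Marushkevych and Podolskij, 2020). Event times have also been used to recover networks from cascades (Abrahao et al., 2013), Glauber dynamics (Bresler, Gamarnik and Shah, 2018) and Hawkes processes (Mossel and Sridhar, 2026; Linkerhägner et al., 2026). These high-dimensional results rely on a specified form for the dynamics. A survival regression leaves the dynamics of its covariates unspecified.

In this article we assume i.i.d. subjects, bounded and continuously observed covariates, and a known bound on the baseline hazard and the $\ell_1$ norm of the coefficients. We obtain three groups of results.

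First, we determine how accurately each coefficient can be estimated under an arbitrary covariate process. The answer is a modulus of continuity of the population Hessian. An explicit estimator attains it with finite-sample confidence intervals. At interior points of the model, and for a bounded cumulative hazard, no valid interval is shorter by more than the square root of a logarithm.

Second, we bound this modulus with no assumption on the Hessian $A$. Suppose that the drift of each covariate and the rate of leaving the risk set are at most $L$. We prove that
$$b'Ab\ \ge\ \frac{\sum_j\pi_j|b_j|^3}{22L\,|b|_1}\qquad\text{for all } b\ne0,$$
where $\pi_j$ measures the jumps that covariate $j$ makes alone. A companion inequality covers continuous covariates with noise of their own. These inequalities give the rates $\{\log(np)/n\}^{1/3}$ and $\{\log(np)/n\}^{1/4}$, and we prove matching minimax lower bounds for $p\ge n^2$. The same estimator attains both rates.

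Third, we study selection. The two rates are the thresholds for detecting a coefficient without false selections. With jump covariates, the Lasso at its usual penalty can miss a coefficient of the larger order $(\log p/n)^{1/4}$. If a bound on the sparsity is known and every covariate has variation of its own, a multistage version of our estimator converges at the square-root rate.

Section 2 presents the model and the estimator. Section 3 contains the oracle inequalities, the inequalities for the Hessian and the minimax rates. Section 4 treats selection and the multistage method, and Section 5 discusses limitations. The proofs are collected in the Appendix.

## 2. AH model with sequential balancing weights

We observe i.i.d. copies $(N_i,Y_i,Z_i)$, $i=1,\dots,n$, of $(N,Y,Z)$ on a finite interval $[0,\tau]$. Here $N$ counts the observed events, $Y$ is a predictable at-risk indicator, and $Z$ is a predictable $p$-dimensional covariate process. The AH model states that
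$$M(t)=N(t)-\int_0^tY(s)\{\lambda_0(s)+\beta_0'Z(s)\}\,ds\tag{2.1}$$
is a martingale. The hazard $\lambda_0+\beta_0'Z$ is nonnegative while $Y=1$, and $\lambda_0$ is an unknown measurable function. We take $n,p\ge2$, write $|\cdot|_q$ for the $\ell_q$ norm, and let $b_{-j}$ be the vector $b$ without its $j$th entry. The following condition is in force throughout.

**(C1)** $Z(t)\in[0,1]^p$, and $\sup_t|\lambda_0(t)|+|\beta_0|_1\le B$ for a known $B>0$.

Bounded covariates can always be rescaled to $[0,1]$. If the model defines a hazard between $0$ and $B/2$ at every point of $[0,1]^p$, then the second requirement holds automatically; see Lu, Goeman and Putter (2023) on this positivity constraint. Condition (C1) does not require any coefficient to be zero.

The population Hessian of the Lin–Ying loss is
$$A=E\int_0^\tau Y(t)\{Z(t)-\mu(t)\}^{\otimes2}dt,\qquad \mu(t)=\frac{E\{Y(t)Z(t)\}}{EY(t)},$$
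with $0/0=0$. For every $b\in\mathbb R^p$ and every bounded deterministic function $c$,
$$E\int_0^\tau Y(t)\{b'Z(t)-c(t)\}^2dt\ \ge\ b'Ab.\tag{2.2}$$

We estimate $\beta_{0j}$ from a weighted count $\sum_i\int g_i\,dN_i$. The weights should correlate with covariate $j$ and be nearly orthogonal to the other covariates and to the baseline hazard. They must also be predictable, which is the difficulty, because the risk sets depend on the outcomes. We therefore build them one subject at a time.

Fix $j$ and $\theta\in(0,1]$. Start from $m_0=0\in\mathbb R^p$ and $G_0\equiv0$. For $i=1,\dots,n$, put
$$
\begin{aligned}
q_{ik}&=\frac{\sinh\{m_{i-1,k}/(2\tau)\}}{\sum_{l\ne j}\cosh\{m_{i-1,l}/(2\tau)\}},\qquad k\ne j,\\
g_i(t)&=Y_i(t)\Big\{\theta Z_{ij}(t)-\sum_{k\ne j}q_{ik}Z_{ik}(t)-G_{i-1}(t)\Big\},\\
G_i&=G_{i-1}+g_i,\qquad m_i=m_{i-1}+\int_0^\tau g_i(t)Z_i(t)\,dt .
\end{aligned}\tag{2.3}
$$
Write $m=m_n$, $V_i=\int_0^\tau g_i^2\,dt$ and $V=V(j,\theta)=\sum_iV_i$.

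Given $\epsilon\in(0,1)$, let
$$\ell=\log(3pn^2/\epsilon),\quad H=B\max(1,B\tau),\quad t_n=H\ell/n,\quad \Theta=\{2^{-k}:k=0,\dots,\lfloor\log_2n\rfloor\}.$$
Take a center $\tilde\beta\in\mathbb R^p$ and a radius $\rho\in B\Theta$. Let $\theta$ be the smallest element of $\Theta$ for which
$$\rho^2V(j,\theta)\ge90H\ell .\tag{2.4}$$
With the weights for this $\theta$, define
$$\hat\beta_j(\tilde\beta,\rho)=\frac1{m_j}\Big\{\sum_{i=1}^n\int_0^\tau g_i\,dN_i-m_{-j}'\tilde\beta_{-j}\Big\},\qquad \hat r_j(\rho)=\rho\theta.\tag{2.5}$$
Lemma 1 below shows that $m_j>0$. If no $\theta$ satisfies (2.4), put $\hat\beta_j(\tilde\beta,\rho)=\tilde\beta_j$ and $\hat r_j(\rho)=\rho$. The basic estimator and its radius are $\hat\beta_j=\hat\beta_j(0,B)$ and $\hat r_j=\hat r_j(B)$.

No optimization is involved. If all paths are step functions on a common partition into $J$ intervals, then all $p$ estimates take $O(np^2J\log n)$ operations.

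The construction draws on several earlier ideas. Approximate balancing underlies the debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) and minimax linear estimation (Hirshberg and Wager, 2021). Sequential weights that preserve a martingale structure are due to Deshpande et al. (2018) and Deshpande, Javanmard and Mehrabi (2023). The formula for $q_i$ is the hyperbolic cosine, or exponentiated gradient, rule (Spencer, 1977; Kivinen and Warmuth, 1997). Subtracting $G_{i-1}$ amounts to differencing successive subjects at risk, in the spirit of Yatchew (1997).

## 3. Oracle inequalities and minimax rates

The weights satisfy a deterministic balancing inequality.

**Lemma 1.** *For every data set with $Z_i(t)\in[0,1]^p$, we have $|g_i|\le3$, $|G_n|\le2$ and*
$$\theta m_j\ \ge\ |m_{-j}|_\infty+V/4-2\tau\log(2p).$$

The accuracy of the estimator is governed by the modulus of continuity
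$$\omega_j(t,\rho)=\max\{|b_j|:\ |b|_1\le\rho,\ b'Ab\le t\}.\tag{3.1}$$
It is nondecreasing in both arguments, and $\omega_j(K^2t,K\rho)=K\omega_j(t,\rho)$ for $K>0$. For fixed designs with Gaussian noise, such moduli determine the optimal length of confidence intervals (Donoho, 1994; Armstrong, Kolesár and Kwon, 2020). Here $A$ is unknown and the observed design depends on the outcomes.

**Theorem 1.** *Under (C1), there is an event $\Omega$ of probability at least $1-\epsilon$ on which*
$$|\hat\beta_j(\tilde\beta,\rho)-\beta_{0j}|\ \le\ \hat r_j(\rho)\ \le\ 26\,\omega_j(t_n,\rho)$$
*for all $j$, all $\rho\in B\Theta$ and all $\tilde\beta$ with $|\tilde\beta-\beta_0|_1\le\rho$. In particular, the intervals $[\hat\beta_j-\hat r_j,\hat\beta_j+\hat r_j]$ have simultaneous coverage at least $1-\epsilon$.*

**Remark 1.** Knowledge of $B$ is needed for coverage but not for the rate. If the basic estimator is computed with $1/\tau$ in place of $B$, then with probability at least $1-\epsilon$,
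$$|\hat\beta_j-\beta_{0j}|\le26(1+2B\tau)\,\omega_j\{\ell/(n\tau),1/\tau\}\quad\text{for all } j.$$

The modulus is also a lower bound for each individual covariate process.

**Theorem 2.** *Let $P$ be any law satisfying (2.1) with $Z(t)\in[0,1]^p$, with $\sup_t|\lambda_0(t)|+|\beta_0|_1\le B/2$, and with hazard at least $B/4$ while at risk. Suppose that an interval covers $\beta_{0j}$ with probability at least $1-\epsilon$ under every law satisfying (2.1) and (C1). Then under $P$ its length is at least $\omega_j(B/n,B)/8$ with probability at least $3/4-2\epsilon$.*

On $\Omega$, our interval has length at most $52\{\ell\max(1,B\tau)\}^{1/2}\omega_j(B/n,B)$. Thus the two bounds differ by a factor of order $\sqrt\ell$ when $B\tau$ is bounded.

It remains to bound the modulus. For time-independent covariates this requires an assumption on their joint distribution, because two of them may coincide. For time-dependent covariates we use the following condition.

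**(C2)** There is a constant $L\ge2/\tau$ such that the following hold.

(a) $Y(t)=1\{t\le T\}$ for a stopping time $T\in(0,\tau]$, and on $[0,\tau)$ the process $1\{T\le t\}$ has an intensity $Y(t)\nu(t)$ with $\nu\le L$.

(b) $Z(t)=X(t-)$ for an adapted càdlàg process $X$ in $[0,1]^p$ that is stopped at $T$ and does not jump at $T$. The process $X(t)-\int_0^ta(s)\,ds$ is a martingale for some predictable $a$ with $|a|_\infty\le L$.

For the indicator of an event such as a diagnosis, the drift $a_k$ is the hazard of that event. The drift and the censoring rate may depend in any way on the whole past. Time-independent covariates are allowed, and no Markov, stationarity or mixing property is assumed.

Let $\tau_0=\tau-1/L$. The variation that belongs to covariate $j$ alone is measured by
$$\pi_j=E\sum_{0<t\le\tau_0}|\Delta X_j(t)|^3\,1\{\Delta X_{-j}(t)=0\},\qquad \gamma_j=\inf_{b:\,b_j=1}b'\Gamma b,$$
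where $\Gamma$ is the expected quadratic covariation matrix of $X$ on $(0,\tau_0]$. If the covariates indicate events that never occur simultaneously, then $\pi_j$ is simply the probability of observing event $j$ in $(0,\tau_0]$. If they are diffusions driven by independent Brownian motions, then $\gamma_j$ is the expected integrated squared volatility of $X_j$. In both cases the quantity concerns one covariate at a time.

Finally, let $D=E\int_0^\tau Y(a-\bar a)^{\otimes2}dt$, where $\bar a=E(Ya)/EY$. We write $\Lambda_{\min}$ and $\Lambda_{\max}$ for extreme eigenvalues.

**Theorem 3.** *Under (C2), every $b\in\mathbb R^p$ satisfies*
$$\sum_{j=1}^p\pi_j|b_j|^3\le22L\,|b|_1\,b'Ab,\tag{3.2}$$
$$b'\Gamma b\le3L\,|b|_1\,(\tau\,b'Ab)^{1/2}.\tag{3.3}$$
*If $\gamma_*=\Lambda_{\min}(\Gamma)>0$, then also*
$$\Lambda_{\min}(A)\ge\min\Big\{\frac{\gamma_*}{4L},\ \frac{\gamma_*^2}{16\Lambda_{\max}(D)}\Big\}.\tag{3.4}$$

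These inequalities bound the population factors that enter the Lasso theory of Zhang et al. (2017). For a set $S$ of $d$ indices, let $\kappa^2(\xi,S;A)$ and $\mathrm{RE}^2(\xi,S;A)$ be the infima of $d\,b'Ab/|b_S|_1^2$ and $b'Ab/|b|_2^2$ over nonzero $b$ with $|b_{S^c}|_1\le\xi|b_S|_1$.

**Corollary 1.** *Under (C2),*
$$\kappa^2(\xi,S;A)\ge\frac{\min_{j\in S}\pi_j}{22(1+\xi)Ld},\qquad \mathrm{RE}^2(\xi,S;A)\ge\frac{\Lambda_{\min}^2(\Gamma)}{9(1+\xi)^2L^2\tau d}.$$

Neither bound depends on $p$, and the first asks nothing of the inactive covariates beyond (C2). Combining Theorems 1 and 3 gives the rates of convergence.

**Theorem 4.** *Under (C1) and (C2), in the event $\Omega$, for all $j$,*
$$|\hat\beta_j-\beta_{0j}|\le\hat r_j\le r_j^*:=26\min\left\{B,\ \Big(\frac{22BHL\,\ell}{n\pi_j}\Big)^{1/3},\ \Big(\frac{9B^2HL^2\tau\,\ell}{n\gamma_j^2}\Big)^{1/4}\right\}.$$
*Moreover, $\hat r_j\le26\{t_n/\Lambda_{\min}(A)\}^{1/2}$.*

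The estimator does not use $L$, $\pi_j$ or $\gamma_j$. By (3.4), it converges at the rate $(\ell/n)^{1/2}$ when $\Lambda_{\min}(\Gamma)$ is bounded below and the drifts have a bounded covariance operator.

Under general feedback the exponents $1/3$ and $1/4$ cannot be improved. Consider two classes of laws satisfying (2.1), (C1) and (C2):

- In $\mathcal J(\pi)$, every covariate is a $0$–$1$ indicator with at most one jump, and $\min_j\pi_j\ge\pi$.
- In $\mathcal C(\gamma)$, all covariate paths are continuous, and $\Gamma$ is diagonal with entries at least $\gamma$.

**Theorem 5.** *Let $\tau=2/L$, $B\le L/2$, $n\ge64$, $p\ge n^2$, $0<\pi\le1/6$ and $0<\gamma\le1/64$. Put*
$$\delta_{\mathcal J}=\frac1{64}\min\Big\{B,\Big(\frac{B^2L\log p}{n\pi}\Big)^{1/3}\Big\},\qquad \delta_{\mathcal C}=\frac1{64}\min\Big\{B,\Big(\frac{B^3L\log p}{n\gamma^2}\Big)^{1/4}\Big\}.$$
*Let $(\mathcal P,\delta)$ be either $(\mathcal J(\pi),\delta_{\mathcal J})$ or $(\mathcal C(\gamma),\delta_{\mathcal C})$.*

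*(i) For every estimator $\check\beta$, some law in $\mathcal P$ has $P(|\check\beta-\beta_0|_\infty\ge\delta/2)\ge1/2$.*

*(ii) For every selection rule $\check S$, some law in $\mathcal P$ has*
$$P\big(\{j:|\beta_{0j}|\ge\delta\}\subseteq\check S\subseteq\{j:\beta_{0j}\ne0\}\big)\le1/2 .$$

In this setting $H=B$, and $\ell\asymp\log p$ for fixed $\epsilon$. Theorems 4 and 5 therefore agree up to constants in $n$, $p$, $B$, $L$, $\pi$ and $\gamma$.

**Remark 2.** The exponents reflect how fast other covariates can compensate. Their combined effect on the hazard drifts at speed at most $BL$. A jump of size $\delta$ thus stays visible for a time of order $\delta/(BL)$, and contributes a squared signal of order $\delta^3$. A Brownian effect of size $\delta$ can be held within a band of width of order $\delta^2$, and contributes $\delta^4$.

## 4. Selection consistency and a multistage method

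Define the sparse estimator
$$\hat\beta^{\,\mathrm s}=\arg\min_\beta\Big\{\tfrac12|\beta-\hat\beta|_2^2+\sum_{j=1}^p\hat r_j|\beta_j|\Big\}.\tag{4.1}$$
Its $j$th entry is the point of $[\hat\beta_j-\hat r_j,\hat\beta_j+\hat r_j]$ nearest to zero.

**Corollary 2.** *Under (C1), in the event $\Omega$, the estimator $\hat\beta^{\,\mathrm s}$ selects no covariate with $\beta_{0j}=0$, and it has the correct sign whenever $|\beta_{0j}|>52\,\omega_j(t_n,B)$. If (C2) also holds, it has the correct sign whenever $|\beta_{0j}|>2r_j^*$.*

Thus the familywise error rate, and hence the false discovery rate, is at most $\epsilon$ for every covariate process and every sample size. By Theorem 5(ii), the detection threshold has the optimal order on $\mathcal J(\pi)$ and $\mathcal C(\gamma)$.

We compare this with the Lasso, which minimizes $\frac12\beta'A_n\beta-U_n'\beta+\lambda|\beta|_1$. Here
$$U_n=\frac1n\sum_i\int_0^\tau(Z_i-\bar Z)\,dN_i,\qquad A_n=\frac1n\sum_i\int_0^\tau Y_i(Z_i-\bar Z)^{\otimes2}dt,$$
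and $\bar Z(t)$ is the average over the risk set.

**Theorem 6.** *In the setting of Theorem 5, suppose that $\ell_0=\log(2p/\epsilon)\le n/4$. There is a law in $\mathcal J(\pi)$ with*
$$|\beta_0|_\infty\ge\tfrac1{64}\min\{B,(B^2L^2\ell_0/n)^{1/4}\}$$
*under which, with probability at least $3/4-\epsilon$, the Lasso equals zero for every $\lambda\ge(2\ell_0/n)^{1/2}$.*

The penalty prescribed by Zhang et al. (2017) for covariates in $[0,1]$ lies in this range. Their multistage reweighting, started from this Lasso solution, also remains at zero.

Sparsity can instead be used to reduce the radius $\rho$ in (2.5). Suppose that $\beta_0$ has at most $d\ge1$ nonzero entries, with $d$ known. Start from $\tilde\beta=0$ and $\rho=B$, and repeat the following steps.

1. Compute $\hat\beta_j(\tilde\beta,\rho)$ and $\hat r_j(\rho)$ for all $j$. Form $\hat\beta^{\,\mathrm s}$ from them by (4.1), and put $\hat r=\max_j\hat r_j(\rho)$.
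2. If $4d\hat r\le\rho$, replace $(\tilde\beta,\rho)$ by $(\hat\beta^{\,\mathrm s},\rho/2)$ and return to step 1. Otherwise stop.

The weights (2.3) are computed only once, and the sample is not split. The recursion is modeled on the multistage methods of Huang and Zhang (2012). Passing from coordinatewise bounds to $\ell_1$ bounds through sparsity is also the mechanism of Juditsky and Nemirovski (2011).

**Theorem 7.** *Assume (C1) and (C2), and let $\beta_0$ have at most $d$ nonzero entries. Put $\pi=\min_j\pi_j$ and $\gamma=\min_j\gamma_j$. The method stops after at most $1+\log_2n$ stages. In the event $\Omega$, its output selects no covariate with $\beta_{0j}=0$ and satisfies*
$$|\hat\beta^{\,\mathrm s}-\beta_0|_\infty\le2\hat r\le C\min\Big\{\Big(\frac{dL}{\pi}\Big)^{1/2},\ \frac{dL\sqrt\tau}{\gamma}\Big\}\Big(\frac{H\ell}{n}\Big)^{1/2},$$
*where $C$ is an absolute constant. In particular, $\mathrm{sgn}(\hat\beta^{\,\mathrm s})=\mathrm{sgn}(\beta_0)$ if every nonzero $|\beta_{0j}|$ exceeds the right side.*

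## 5. Concluding remarks

We have shown that a bounded drift cannot fully conceal the variation that a covariate generates on its own. This yields lower bounds for the Hessian, optimal rates and selection consistency in the AH model, without a model for how the covariates interact.

Several questions remain. First, we assume that covariate paths are observed exactly and continuously, so measurement error and intermittent visits need separate treatment. Second, Theorem 5 concerns a follow-up time of order $1/L$ and coefficients restricted only in $\ell_1$ norm. We do not claim that the dependence on $\tau$ in Theorem 4, or on $d$ in Theorem 7, is optimal. Third, the constants are conservative and the estimator depends on the order of the subjects. A sharper calibration would be needed for moderate samples.

## 6. Appendix

We use three standard facts (Brémaud, 1981; Tsybakov, 2009).

**(F1)** Let $N$ have bounded intensity $h$ and martingale $M$, and let $g$ be predictable with $|ug|\le1$. Then $E\exp\{u\int g\,dM-u^2\int g^2h\,dt\}\le1$. This follows from the exponential supermartingale and the inequality $e^x-1-x\le x^2$ for $|x|\le1$. The same holds for sums over counting processes without common jumps.

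**(F2)** Let $h_0$ and $h_1$ be predictable, and bounded away from zero and infinity while $Y=1$. If $N$ has intensity $Yh_0$ under $P_0$, Girsanov's theorem gives a law $P_1$ under which it has intensity $Yh_1$, and
$$\mathrm{KL}(P_0\|P_1)=E_0\int Y\{h_0\log(h_0/h_1)-h_0+h_1\}\,dt\le E_0\int Y\frac{(h_0-h_1)^2}{h_1}\,dt .$$

**(F3)** Suppose that $\mathrm{KL}(P_k\|P_0)\le\kappa$ for $k=1,\dots,Q$. By Fano's inequality, any rule identifies $k$ with average probability at most $(\kappa+\log2)/\log Q$.

**Proof of Lemma 1.** Put $f_i=\theta Z_{ij}-\sum_{k\ne j}q_{ik}Z_{ik}$. Since $|q_i|_1\le1$, we have $f_i\in[-1,2]$. Also $G_i=Y_if_i+(1-Y_i)G_{i-1}$, so $G_i\in[-1,2]$ and $|g_i|\le3$.

Let $\psi(x)=2\tau\log\sum_{k\ne j}2\cosh\{x_k/(2\tau)\}$. Then $\psi(x)\ge|x_{-j}|_\infty$ and $\psi(0)\le2\tau\log(2p)$, and the gradient of $\psi$ at $m_{i-1}$ is $q_i$. The second derivative of $\psi$ in a direction $e$ is $(2\tau)^{-1}$ times the variance of a variable taking the values $\pm e_k$. It is therefore at most $|e|_\infty^2/(2\tau)$.

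For $e=m_i-m_{i-1}$, the Cauchy–Schwarz inequality gives $|e|_\infty^2\le\tau V_i$. Hence
$$\psi(m_i)-\psi(m_{i-1})-\theta e_j\le-\int g_if_i\,dt+V_i/4 .$$
Define $\Psi_i=\psi(m_i)-\theta m_{ij}+\frac12\int G_i^2dt$. Since $g_i(f_i-G_{i-1})=g_i^2$,
$$\Psi_i-\Psi_{i-1}\le-\int g_i(f_i-G_{i-1})\,dt+V_i/4+V_i/2=-V_i/4 .$$
Summing over $i$ gives $|m_{-j}|_\infty-\theta m_j\le\Psi_n\le2\tau\log(2p)-V/4$. □

**Proof of Theorem 1.** There are at most $pn^2$ triples $(j,\theta,\rho)$. For each we exclude events of total probability at most $3e^{-\ell}$, and $\Omega$ is what remains. Let $\mathcal G_{i-1}$ be generated by the complete data of the first $i-1$ subjects. Given $\mathcal G_{i-1}$, both $q_i$ and $G_{i-1}$ are fixed, so $g_i$ is predictable for subject $i$.

*Coverage.* Let $W=\sum_i\int g_i\,dM_i$. The hazard is at most $B$. Applying (F1) conditionally to each subject in turn gives
$$E\exp(uW-u^2BV)\le1\qquad\text{for }|u|\le1/3.\tag{6.1}$$
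Take $u=\pm\rho/(8B)$. Outside an event of probability at most $2e^{-\ell}$,
$$|W|\le\rho V/8+8B\ell/\rho.\tag{6.2}$$

Suppose that (2.4) holds. Then $V\ge90\tau\ell$, so $m_j>0$ by Lemma 1. By (2.1) and (2.5),
$$m_j\{\hat\beta_j(\tilde\beta,\rho)-\beta_{0j}\}=m_{-j}'(\beta_0-\tilde\beta)_{-j}+\int_0^\tau\lambda_0G_n\,dt+W.\tag{6.3}$$
The right side is at most $\rho|m_{-j}|_\infty+2B\tau+\rho V/8+8B\ell/\rho$ in absolute value. By Lemma 1, $\rho\theta m_j$ exceeds this bound by at least
$$\frac{\rho^2V-16\rho^2\tau\ell-16B\rho\tau-64B\ell}{8\rho}\ \ge\ \frac{(90-16-8-64)H\ell}{8\rho}>0 .$$
Here we used $\rho\le B$ and $\ell\ge2$. Thus the error is at most $\rho\theta$. The event (6.2) does not involve $\tilde\beta$, so this holds for all admissible $\tilde\beta$ at once. If no $\theta$ satisfies (2.4), the error is $|\tilde\beta_j-\beta_{0j}|\le\rho$.

*Length.* Write $\omega=\omega_j(t_n,\rho)$, and consider a triple with $\rho\theta>13\omega$. Let $b$ have $b_j=\rho\theta$ and $b_{-j}=-\rho q_i$. Then $|b|_1\le2\rho$ and $b_j>\omega_j(169t_n,13\rho)$, so $b'Ab>169t_n$. The variables $\xi_i=\rho^2V_i/(9H)$ lie in $[0,1]$, and (2.2) gives
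$$E(\xi_i\mid\mathcal G_{i-1})\ge169\ell/(9n).$$
Since $e^{-x}\le1-0.63x$ on $[0,1]$, it follows that $E\exp(-\sum_i\xi_i)\le e^{-11\ell}$. Therefore $P(\sum_i\xi_i<10\ell)\le e^{-\ell}$. Outside this event, (2.4) holds for the triple.

If $26\omega\ge\rho$, the length bound is trivial. Otherwise, choose a power $\theta$ of $1/2$ in $(13\omega/\rho,26\omega/\rho]$. Multiples of the $j$th unit vector show that $\omega\ge\min\{\rho,(t_n/\tau)^{1/2}\}\ge\rho/n$. Hence $\theta\in\Theta$, and $\hat r_j(\rho)\le\rho\theta\le26\omega$. □

**Proof of Remark 1.** Now $\rho=1/\tau$, and (2.4) reads $V\ge90\tau\ell$. The length argument above does not use the bound on the hazard, so $\hat r_j\le26\,\omega_j\{\ell/(n\tau),1/\tau\}$. In place of (6.2), use (6.1) with $u=\pm1/3$ to get $|W|\le BV/3+3\ell$.

When (2.4) holds, Lemma 1 gives $\theta m_j\ge|m_{-j}|_\infty+V/5$. The right side of (6.3) is then bounded in absolute value by
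$$B|m_{-j}|_\infty+V\{B/90+B/3+1/(30\tau)\}\le(2B+1/\tau)\,\theta m_j .$$
So the error is at most $(1+2B\tau)\hat r_j$. This is also true when (2.4) never holds, because $|\beta_{0j}|\le B$. □

**Proof of Theorem 2.** Let $b$ attain $\omega_j(B/n,B)$. Use (F2) to define a law $P_1$ with coefficient vector $\beta_0+b/8$ and baseline hazard $\lambda_0-b'\mu/8$. It satisfies (C1). Its hazard differs from that of $P$ by $b'(Z-\mu)/8$, and so is at least $B/8$. The divergence for $n$ subjects is at most
$$n\,\frac8B\,\frac{b'Ab}{64}\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Under $P$, the interval therefore contains both $\beta_{0j}$ and $\beta_{0j}+b_j/8$ with probability at least $3/4-2\epsilon$. □

**Proof of Theorem 3.** For $t<\tau$, put $R(t)=1\{t<T\}$, so that $R(t-)=Y(t)$. The function $ER$ has derivative $-E(Y\nu)$, and hence $ER(t)\ge e^{-Lt}$. Since $R$ and $X$ have no common jump, $d(RX)=Y\,dX+Z\,dR$. Thus $E(RX)$ is absolutely continuous with derivative $E\{Y(a-\nu Z)\}$.

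After a change on a null set of times, we may take $\mu=E(RX)/ER$. This function is absolutely continuous, with derivative
$$\dot\mu=\frac{E[Y\{a-\nu(Z-\mu)\}]}{EY},\qquad|\dot\mu|_\infty\le2L .$$

Let $F=b'(X-\mu)$. Then $|F|\le|b|_1$ and $E\int YF^2dt=b'Ab$. For a nonnegative convex $C^2$ function $\varphi$, Itô's formula gives $d\varphi(F)=\dot\varphi(F_-)\,dF+dK$, where
$$K(t)=\frac12\int_0^t\ddot\varphi(F_-)\,d\langle F^c\rangle+\sum_{0<s\le t}\{\varphi(F)-\varphi(F_-)-\dot\varphi(F_-)\Delta F\}(s).$$
The process $K$ is nondecreasing, and it is constant after $T$.

Let $w(t)=\min\{1,L(\tau-t)\}$. Apply the product rule to $wR\varphi(F)$ and take expectations. The stochastic integrals have bounded integrands and bounded martingale integrators, so their means vanish. Letting $t\uparrow\tau$, where $w$ vanishes, we obtain
$$0=E\varphi\{F(0)\}+E\int_0^\tau Y\{(\dot w-w\nu)\varphi(F)+w\dot\varphi(F)\,b'(a-\dot\mu)\}\,dt+E\int_0^\tau w\,dK .$$
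Since $\varphi\ge0$, $|\dot w-w\nu|\le2L$ and $w=1$ on $[0,\tau_0]$, this gives
$$EK(\tau_0)\le E\int_0^\tau Y\{2L\varphi(F)-w\dot\varphi(F)\,b'(a-\dot\mu)\}\,dt.\tag{6.4}$$

First take $\varphi(x)=|x|^3$. The minimum over $x$ of $|x+1|^3-|x|^3-3x|x|$ is $2-\sqrt2>1/2$. By homogeneity, each jump contributes at least $|b'\Delta X|^3/2$ to $K$. Hence $EK(\tau_0)\ge\frac12\sum_j\pi_j|b_j|^3$. The integrand in (6.4) is at most $(2+9)L|b|_1YF^2$. This proves (3.2).

Next take $\varphi(x)=x^2$, for which $EK(\tau_0)=b'\Gamma b$. Since $E(YF)=0$ for almost every $t$, we may replace $\dot\mu$ in (6.4) by the deterministic function $\bar a$. The Cauchy–Schwarz inequality gives
$$b'\Gamma b\le2L\,b'Ab+2(b'Ab)^{1/2}(b'Db)^{1/2}.\tag{6.5}$$
We have $b'Db\le\tau L^2|b|_1^2$. Also $b'Ab\le\tau|b|_1^2/4$, because $b'Z$ lies in an interval of length $|b|_1$. These two bounds give (3.3).

Finally, if $|b|_2=1$, one of the two terms on the right of (6.5) is at least $\gamma_*/2$. This gives (3.4). □

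**Proof of Corollary 1.** In the cone, $|b|_1\le(1+\xi)|b_S|_1\le(1+\xi)\sqrt d\,|b|_2$. For the first bound, use (3.2) and $\sum_{j\in S}|b_j|^3\ge|b_S|_1^3/d^2$. For the second, use (3.3) and $b'\Gamma b\ge\Lambda_{\min}(\Gamma)|b|_2^2$. □

**Proof of Theorem 4.** By (3.2), (3.3) and $b'\Gamma b\ge\gamma_jb_j^2$,
$$\pi_j\,\omega_j^3(t,\rho)\le22L\rho t,\qquad\gamma_j\,\omega_j^2(t,\rho)\le3L\rho(\tau t)^{1/2}.\tag{6.6}$$
Also $\omega_j(t,\rho)\le\min[\rho,\{t/\Lambda_{\min}(A)\}^{1/2}]$. Apply Theorem 1 with $\tilde\beta=0$ and $\rho=B$. □

**Proof of Theorem 5.** By rescaling time, we may take $L=1$, $\tau=2$ and $B\le1/2$. We generate covariate paths on $[0,2]$ from a law that does not depend on the hypothesis. We then generate the failure time given the paths, and stop the paths at that time. There is no censoring before $\tau$. Given the paths, a subject survives past $\tau_0=1$ with probability at least $e^{-1/2}>0.6$.

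Form $Q=\lfloor p/(2n+1)\rfloor$ disjoint groups of covariates. Each has one *leader*, $n$ *negative followers* and $n$ *positive followers*. Since $p\ge n^2\ge4096$, we have $Q\ge p^{1/3}\ge16$.

Under hypothesis $k$, the leader of group $k$ has coefficient $\delta$, its negative and positive followers have coefficients $-\eta$ and $\eta$, and all other coefficients vanish. We shall have $\eta\le B/(16n)$ and $\delta\le B/64$, so $|\beta_0|_1\le B/4$. The hazard will be $B/2+f(t)$ with $|f|\le B/4$, and (C1) will hold.

Let $P_k$ be the law of the sample under hypothesis $k$, and let $P_0$ be its law with constant hazard $B/2$. By (F2),
$$\mathrm{KL}(P_k\|P_0)\le\frac{2n}B\,E\int_0^2f^2dt,\tag{6.7}$$
where the expectation is over the unstopped paths.

*Jump covariates.* Let $\delta=\delta_{\mathcal J}$, $k_0=\lceil16n\delta/B\rceil\le n/2$ and $\eta=\delta/k_0$. Take $\lambda_0=B/2$, so that $f=\beta_0'Z$. All indicators start at zero. A subject belongs to stratum 1 or stratum 2 with probability $3\pi$ each, and otherwise no indicator ever changes.

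In stratum 1, each leader jumps at rate one. After it jumps, each of its negative followers that is still at zero jumps at rate one, until $k_0$ of them have done so. Nothing else changes. In stratum 2, the leaders stay at zero and all other covariates jump independently at rate one. Then (C2) holds, and $\pi_j\ge3\pi\cdot0.6\,(1-e^{-1})\ge\pi$ for every $j$.

In stratum 1 we have $0\le f\le\delta$, and $f$ is nonzero only between the jump of the leader and that of the $k_0$th follower. During this period the followers jump at total rate at least $n/2$. Its mean length is therefore at most
$$2k_0/n\le32\delta/B+2/n.\tag{6.8}$$
In stratum 2, $f(t)$ has mean zero and
$$E\{f^2(t)\mid\text{stratum 2}\}\le n\eta^2/2\le B^2/(512n).\tag{6.9}$$
Hence $E\int f^2dt\le96\pi\delta^3/B+B^2/(256n)$. By (6.7),
$$\mathrm{KL}(P_k\|P_0)\le192\,n\pi\delta^3/B^2+B/128\le0.006\log p+0.004 .$$

*Continuous covariates.* Let $\delta=\delta_{\mathcal C}$, $\eta=B/(16n)$ and $\lambda_0=(B-\delta)/2$, so that $f=\beta_0'Z-\delta/2$. Put $v=8\gamma\le1/8$ and $s=16\delta^2v/B$. All covariates start at $1/2$, and the two strata have probability $1/2$ each.

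Call a covariate *free* if it is an independent Brownian motion with variance rate $v$, absorbed at $0$ and $1$. By Kolmogorov's inequality, a free covariate is absorbed by time 1 with probability at most $4v\le1/2$. Its expected quadratic variation on $[0,1]$ is thus at least $v/2$.

In stratum 2, the leaders are constant and all other covariates are free, so (6.9) holds again. In stratum 1, the leaders are free. In a group with leader $X_*$, every negative follower equals $1/2+y(t)$, where
$$y(0)=0,\qquad\dot y=\chi\Big(\frac{\delta(X_*-1/2)-By/16}{s}\Big),\qquad\chi(x)=\max\{-1,\min(x,1)\}.$$
The remaining covariates are constant. This equation is Lipschitz in $y$, so it has a unique adapted solution. The sign of $\dot y$ shows that $|y|\le8\delta/B\le1/8$. Thus (C2) holds, and $\Gamma$ is diagonal with entries at least $0.6\cdot\frac12\cdot\frac v2\ge\gamma$.

In stratum 1, for the group with nonzero coefficients, $f=\delta(X_*-1/2)-By/16$ and $f(0)=0$. Itô's formula gives
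$$0\le E|f(2)|^3\le-\frac{3B}{16}E\int_0^2f^2\min(1,|f|/s)\,dt+3\delta^2v\,E\int_0^2|f|\,dt .$$
That is, $E\int f^2\min(1,|f|/s)\,dt\le sE\int|f|\,dt$. Now use
$$f^2\le f^2\min(1,|f|/s)+s^2,\qquad s|f|\le(f^2+s^2)/2 .$$
These give $E\int_0^2f^2dt\le6s^2$ in stratum 1. By (6.7) and (6.9),
$$\mathrm{KL}(P_k\|P_0)\le6\cdot128^2\,n\gamma^2\delta^4/B^3+B/256\le0.006\log p+0.004 .$$

*Conclusion.* In both cases, (F3) shows that no rule identifies $k$ with average probability above
$$\frac{0.006\log p+0.004+\log2}{\log Q}<\frac12 .$$
An estimator with $|\check\beta-\beta_0|_\infty<\delta/2$ identifies $k$ as the group with the largest estimated leader coefficient. A set $\check S$ satisfying the inclusions in (ii) contains the leader of group $k$ and no other leader. Both claims follow. □

**Proof of Corollary 2.** On $\Omega$, the $j$th interval contains $\beta_{0j}$ and has length $2\hat r_j$. It contains zero if $\beta_{0j}=0$. It lies on the same side of zero as $\beta_{0j}$ if $|\beta_{0j}|>2\hat r_j$. Now apply Theorems 1 and 4. □

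**Proof of Theorem 6.** Rescale to $L=1$. Use any one hypothesis of the jump construction above, now with $\delta=\frac1{64}\min\{B,(B^2\ell_0/n)^{1/4}\}$. Since $\sum_iY_i(Z_i-\bar Z)=0$,
$$|U_n|_\infty\le\frac1n\sum_i\int_0^2|f_i|\,dt+\frac1n\Big|\sum_i\int_0^2(Z_i-\bar Z)\,dM_i\Big|_\infty ,$$
where $f_i$ is the process $f$ for subject $i$.

By (6.8) and (6.9), the first term has mean at most
$$16\delta^2/B+\delta/n+B/\sqrt{512n}\le0.03\,(\ell_0/n)^{1/2}.$$
By Markov's inequality, it is at most $0.12(\ell_0/n)^{1/2}$ with probability at least $3/4$.

Each coordinate of the martingale in the second term has predictable variation at most $nB\tau/4\le n/4$. Apply (F1) with $u=\pm2(\ell_0/n)^{1/2}$ and take a union bound. The second term is then at most $(\ell_0/n)^{1/2}$ with probability at least $1-\epsilon$.

On both events, $|U_n|_\infty<(2\ell_0/n)^{1/2}\le\lambda$. The Lasso criterion is at least $(\lambda-|U_n|_\infty)|\beta|_1$, so zero is its unique minimizer. □

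**Proof of Theorem 7.** The smallest element $\rho$ of $B\Theta$ is less than $2B/n$. Since $V\le9n\tau$, condition (2.4) fails at that radius, so $\hat r=\rho$ and the method stops. Hence every radius used lies in $B\Theta$, and there are at most $1+\log_2n$ stages.

We work on $\Omega$ and show by induction that $|\tilde\beta-\beta_0|_1\le\rho$ at each stage. This holds initially by (C1). If it holds at some stage, Theorem 1 shows that $\hat\beta^{\,\mathrm s}$ is supported within the support of $\beta_0$ and that $|\hat\beta^{\,\mathrm s}-\beta_0|_\infty\le2\hat r$. If the method continues, then $|\hat\beta^{\,\mathrm s}-\beta_0|_1\le2d\hat r\le\rho/2$, as required.

At the last stage, $\rho<4d\hat r$ and $\hat r\le26\max_j\omega_j(t_n,\rho)$. By (6.6),
$$\pi\hat r^3\le26^3\cdot88\,Ld\,\hat r\,t_n,\qquad\gamma\hat r^2\le26^2\cdot12\,Ld\,\hat r\,(\tau t_n)^{1/2}.$$
Dividing by $\hat r>0$ gives both bounds. □
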